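\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wk}[1]{\lVert #1\rVert_{\mathrm{w}}}
\newcommand{\method}{\textsc{ReFill}}

\title{\method: Polynomial-Time Hyperedge Filling for\\ Infinite Mixtures of Bounded Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperedge filling trains a model to predict a missing member of a hyperedge from the other members. Can the optimal predictor be learned efficiently, and does it yield a generator of hyperedges? We study hyperedges whose $r$ members are drawn independently from a latent distribution on $n$ nodes, which is itself drawn from an unknown prior. The prior may be continuous and high-dimensional. We assume neither low rank nor separation. We assume only that a hyperedge carries $O(\log K)$ nats about each latent distribution, measured by the R\'enyi divergence of order four from the overall hyperedge law. Our method, \method, uses $n\log n\cdot\poly(Kr/\eps)$ hyperedges and polynomial time. Its filling loss is within $\eps$ of the Bayes loss at every query size, and repeated filling generates hyperedges with KL error at most $\eps$. We also show that $\Omega(K)$ hyperedges can be necessary, even when $n,r=O(\log K)$. As a consequence, continuous mixtures of identity-covariance Gaussians are learnable in polynomial time when the mixing measure has polynomially bounded support and gives inverse-polynomial mass to a ball of constant radius around each support point. The previous bound for this class was quasi-polynomial.
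\end{abstract}

\section{Introduction}

Coauthors of a paper, recipients of an email, and items in a shopping cart all form groups, and a hypergraph records each group as a hyperedge. To learn from such data without labels, \citet{kim2024} proposed \emph{hyperedge filling}: hide one member of a hyperedge and predict it from the rest. Filling chooses among $n$ nodes, while generating a whole hyperedge chooses among exponentially many sets.

A small output space, however, does not make a task easy to learn. There are about $n^{r-1}$ queries, and a sparse hypergraph shows almost none of them. The analysis of \citet{kim2024} concerns a single gradient step in a model with two hyperedge classes. Real groups do not come in a few exact classes. Each group arises in its own context, so the latent variable is naturally continuous and high-dimensional.

Two questions follow. \textbf{(1)} When the latent variable is of this kind, can the Bayes-optimal filler be learned in polynomial time from a sparse hypergraph? \textbf{(2)} Does one then obtain the entire law of a hyperedge, including its interactions of every order?

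Methods for finite mixtures do not settle these questions. They rely on moment matrices having small rank, and an infinite mixture need not have small rank. Replacing it by a mixture with $k$ components generally incurs an error of order $k^{-1/2}$. That is too large to invoke, as a black box, a learner that draws $\poly(k)$ samples. In the closely related Gaussian problem, \citet{gatmiry2024} obtained a quasi-polynomial bound for continuous mixtures. They expected that a faster algorithm would have to be specific to finitely many components.

We show that rank can be replaced by \emph{information}. Our contributions are as follows:
\begin{itemize}[leftmargin=*]
\item \textbf{Guarantee}: For conditionally i.i.d.\ hyperedges with R\'enyi information $O(\log K)$, both questions have a positive answer at cost polynomial in $K$. Polynomial dependence on $K$ is necessary (Section~\ref{sec:theory}).
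\item \textbf{Method}: \method\ trains a filler on short queries and uses its outputs to learn a filler on longer ones. It never approximates the individual latent distributions to high accuracy (Section~\ref{sec:method}).
\item \textbf{Consequences}: The guarantee applies to softmax latent-space hypergraphs of any dimension under a local mass condition, and to hyperedges without repeated nodes when no node is too likely. It also gives a polynomial-time algorithm for the generalized Gaussian mixtures of \citet{gatmiry2024} with constant local radius (Section~\ref{sec:cons}).
\end{itemize}

\section{Related Work}

\textbf{Generative learning on hypergraphs.}
\citet{kim2024} introduced hyperedge filling and solved it with a neural encoder and projection heads. \citet{li2026} study hypergraph representations with hyperlink random effects. We analyze the filling task, using a learner of our own design.

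\textbf{Mixtures with grouped observations.}
Our model is also a model of documents whose words are i.i.d.\ given a latent distribution. \citet{rabani2014} recover $k$ arbitrary components from groups of size $2k-1$, with a sample size that is necessarily exponential in $k$. \citet{li2015} recover continuous priors, at a cost exponential in the dimension of the span of their support. We learn the observable law only, so identifiability is not needed. \citet{liu2025} learn low-rank sequence models in polynomial time, given conditional queries that are unavailable here.

\textbf{Gaussian location mixtures.}
For $k$ components, density estimation is possible in quasi-polynomial time \citep{dk2020}, in polynomial time when the means lie in a ball of radius $O(\sqrt{\log k})$ \citep{dk2024}, and, most recently, in polynomial time for unrestricted means \citep{tuan2026}. For continuous mixing measures, the best bound we know is the quasi-polynomial one of \citet{gatmiry2024}.

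\textbf{Ideas that we build on.}
Growing a tensor representation one factor at a time, with a spectral projection after each factor, is due to \citet{liu2022} and was generalized by \citet{dk2024}. Their analyses use rank $k$. Refreshing warm starts with the model learned so far appears in \citet{gatmiry2024}. The fact that a small information budget makes some short context nearly sufficient is used by \citet{sharan2018}, and our Lemma~\ref{lem:cover} is a R\'enyi version of that argument. Our fitting step is least-squares density-ratio estimation \citep{kanamori2009}. The main new ingredient is Lemma~\ref{lem:enc}, which keeps the representation small without any rank assumption.

\section{Task and Theoretical Results}\label{sec:theory}

\textbf{Preliminaries.}
Let $\V=\{1,\dots,n\}$ with $n\ge2$, and fix a hyperedge size $r\ge2$. We list the members of each hyperedge in uniformly random order. A \emph{filler} $Q$ maps each query $y\in\V^s$, $0\le s<r$, to a distribution $Q(\cdot\mid y)$ on $\V$. Filling $r$ times from the empty query defines a distribution on $\V^r$, also denoted $Q$.

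For a hyperedge $X$ with law $P$, the \emph{excess filling loss} at query size $s$ is
\[
\mathcal L_s(Q)=\E\log\frac{P(X_{s+1}\mid X_1,\dots,X_s)}{Q(X_{s+1}\mid X_1,\dots,X_s)}\ \ge 0 .
\]
The task of \citet{kim2024} is the case $s=r-1$. By the chain rule,
\begin{equation}\label{eq:chain}
\KL(P\,\|\,Q)=\sum_{s=0}^{r-1}\mathcal L_s(Q).
\end{equation}
Running time counts real arithmetic operations, with eigendecomposition and convex quadratic minimization over a ball as polynomial-time primitives. Every $\poly(\cdot)$ has absolute degree and coefficients.

\subsection{Basic setting}

\begin{assumption}[Hyperedges]\label{as:model}
There is an unknown prior $\mu$ over probability vectors on $\V$. Each hyperedge is generated independently by drawing $p\sim\mu$ and then drawing $r$ nodes independently from $p$.
\end{assumption}

Write $P_s=\int p^{\otimes s}d\mu(p)$ for the law of $s$ members, and $P=P_r$. Nodes may repeat within a hyperedge; Corollary~\ref{cor:sets} treats distinct nodes. We measure how much a hyperedge reveals about $p$ by
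\[
\kappa(p)=\Big\|\frac{p^{\otimes r}}{P}\Big\|_{L^4(P)}=\exp\Big(\tfrac34 D_4\big(p^{\otimes r}\,\|\,P\big)\Big),
\]
where $D_4$ is the R\'enyi divergence of order four. Fix $K\ge1$ and $\eps\in(0,1/2]$, and put $\Lambda=Kr/\eps\ge4$.

\begin{assumption}[Bounded information]\label{as:info}
We have $\int\kappa^2d\mu\le K^2$ and $\mu\{\kappa>K\}\le\Lambda^{-C_0}$, where $C_0\ge2$ is an absolute constant fixed in Section~\ref{sec:scheme}.
\end{assumption}

The main case is simply $\kappa\le K$ almost surely. A moment bound also suffices. If $\int\kappa^{2C_0}d\mu\le K_0^{2C_0}$, then Markov's inequality gives Assumption~\ref{as:info} with $K=K_0^2r/\eps$. In particular, it is enough that the R\'enyi mutual information $D_{2C_0}(\text{joint law}\,\|\,\mu\otimes P)$ between $p$ and the hyperedge is at most $\log K_0$.

The following criterion is easy to check.

\begin{proposition}[Local prior mass]\label{prop:mass}
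If $\mu\big\{p':\big(\sum_v p(v)^4/p'(v)^3\big)^r\le A\big\}\ge w$, then $\kappa(p)^4\le A/w^3$.
\end{proposition}
\begin{proof}
Let $\mu'$ be $\mu$ conditioned on this set. Then $P\ge w\int p'^{\otimes r}d\mu'$. By convexity, $P^{-3}\le w^{-3}\int(p'^{\otimes r})^{-3}d\mu'$ pointwise. Multiply by $(p^{\otimes r})^4$ and sum over $\V^r$.
\end{proof}

For example, the two-class model of \citet{kim2024}, with members drawn with replacement, has $\kappa\le2$. More generally, each class may be replaced by a cloud of any shape and dimension, provided that the cloud has enough mass and small R\'enyi diameter.

\subsection{Hyperedge filling can be learned efficiently}

\begin{theorem}[Filling and generation]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:info}, \method, given $K$ and $\eps$, uses $n\log n\cdot\poly(Kr/\eps)$ hyperedges and $\poly(nKr/\eps)$ time. With probability at least $0.9$, it returns a filler $Q$, computable in $\poly(nKr/\eps)$ time, such that
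\[
\mathcal L_s(Q)\le\eps/r\quad\text{for all }0\le s<r,\qquad\text{and hence}\qquad \KL(P\,\|\,Q)\le\eps .
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:scheme} derives the theorem from Lemmas~\ref{lem:enc}--\ref{lem:kl}, which are proved in Appendix~\ref{app:lemmas}.
\end{proof}

The exponents depend neither on $r$ nor on the dimension of the prior. For fixed $K,r,\eps$, an average node degree of $O(\log n)$ suffices to learn interactions of all orders. The next result shows that the dependence on $K$ cannot be made subpolynomial, even for filling alone.

\begin{theorem}[Necessity of the information cost]\label{thm:lower}
Let $K\ge8$ be an integer, $r=\lceil8\log_2K\rceil$, and $n=16r$. No algorithm that uses at most $K/8$ hyperedges achieves $\mathcal L_{r-1}(Q)\le1/20$ with probability at least $0.9$ for every prior with $\kappa\le K$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
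\end{proof}

\section{Proposed Method for Hyperedge Filling}\label{sec:method}

\method\ runs in rounds $t=1,\dots,h$, where $h=\lfloor r/2\rfloor$, and uses fresh hyperedges for every estimate. It maintains a list of \emph{references}, which are crude approximations of the latent distributions. Each round turns the references into an accurate filler, and then turns the filler into new references. Throughout,
\[
\gamma=\frac{\eps}{4r},\qquad \Gamma=\frac4\gamma,\qquad M=3K^2 .
\]

\textbf{Initialization.}
Let $\nu$ be the average of the uniform distribution and the empirical distribution of the first members of $O(n\log(n/\beta))$ hyperedges. By a Chernoff bound, with probability $1-\beta$ each node with $P_1(v)\ge2/n$ has empirical frequency at least $P_1(v)/2$. Then $\nu\ge\max\{P_1/4,\,1/(2n)\}$, which we assume from now on. A \emph{reference} is a probability vector $q\ge\gamma\nu$. Every reference satisfies
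\begin{equation}\label{eq:ref}
P_1(v)\le\Gamma q(v),\qquad 1/q(v)\le\Gamma n\qquad\text{for all }v\in\V .
\end{equation}

\begin{definition}[Cover]
Let $Z(p,q)=\sum_vp(v)^3/q(v)^2\ge1$. A reference $q$ \emph{serves} $p$ at length $t$ if $Z(p,q)^t\le M^3$. A list of references is a \emph{$(t,\rho)$-cover} if the set of $p$ served at length $t$ by none of them has $\mu$-mass at most $\rho$.
\end{definition}

\subsection{Step 1: Query encoding}\label{sec:enc}

Fix a reference $q$ and a length $t\le h$, and let $S$ be the set of $p$ that $q$ serves at length $t$. Put $H_i=L^2(\V^i,q^{\otimes i})$ and $\ell_p=p/q$. For $p\in S$ and $i\le t$,
\begin{equation}\label{eq:l3}
\|\ell_p^{\otimes i}\|_2\le\|\ell_p^{\otimes i}\|_3=Z(p,q)^{i/3}\le M^{i/t}.
\end{equation}
The vectors $\ell_p^{\otimes i}$ need not lie near any subspace of small dimension. We therefore approximate only their averages. For a bounded family $(a_p)_{p\in S}$ in a finite-dimensional Hilbert space, define the \emph{weak norm}
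\[
\wk{a}=\sup_{\|f\|_{L^2(\mu)}\le1}\Big\|\int_Sf(p)\,a_p\,d\mu(p)\Big\|=\Big\|\int_Sa_pa_p^{\top}d\mu(p)\Big\|_{\mathrm{op}}^{1/2}.
\]

\begin{lemma}[Encoding]\label{lem:enc}
Let $\eta,\beta\in(0,1)$. From $n\log(n/\beta)\cdot\poly(\Lambda/\eta)$ hyperedges, one can compute in polynomial time maps $\phi_i:\V^i\to\R^{N_i}$, $1\le i\le t$, with $N_i\le N=\poly(\Lambda/\eta)$. Each map can be evaluated in polynomial time, and its coordinates are orthonormal in $H_i$. With probability at least $1-\beta$, the orthogonal projections $\Pi_i$ onto their spans satisfy
\[
\wk{(I-\Pi_i)\ell_p^{\otimes i}}\le\eta\qquad\text{for all }i\le t .
\]
\end{lemma}

The map $\phi_i$ is a linear projection of $\phi_{i-1}\otimes\phi_1$. The projection keeps the $N$ directions that are most correlated between two disjoint subsets of the same hyperedge. To estimate these correlations, we discard features whose norm exceeds a threshold $B$.

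\textbf{Role.}
The difficulty is that latent distributions outside $S$ also create correlations, and these can crowd out the useful ones. An $N$-dimensional feature needs a threshold of about $\sqrt N$. A trace bound would then leave about $B^2\gg N$ significant directions, so the dimension would grow at every step. Bounded information gives a \emph{nuclear-norm} bound, which leaves only about $B\ll N$ such directions, up to factors independent of $N$. Thus one value of $N$ works at every length.

\subsection{Step 2: Density fitting}

We split $s$ nodes into three blocks, encode each block, and fit $P_s$ by least squares over the products of the encodings.

\begin{lemma}[Fitting]\label{lem:fit}
For every $\xi\in(0,1)$ and $J\ge1$, there are explicit $\eta,\rho\ge1/\poly(\Lambda J/\xi)$ with the following property. Suppose that we have a $(t,\rho)$-cover with $J$ references, each encoded with accuracy $\eta$. Let $1\le s\le\min\{3t,r\}$. From $\poly(\Lambda J/(\xi\beta))$ hyperedges, one can compute in polynomial time a function $f_s:\V^s\to\R$, evaluable in polynomial time, such that $\|f_s-P_s\|_1\le\xi$ with probability at least $1-\beta$.
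\end{lemma}

For a query $y\in\V^{s-1}$, define
\begin{equation}\label{eq:filler}
\hat a(v\mid y)=\frac{f_s(y,v)_+}{\sum_{v'}f_s(y,v')_+},\qquad Q(\cdot\mid y)=(1-\gamma)\,\hat a(\cdot\mid y)+\gamma\nu ,
\end{equation}
with $\hat a(\cdot\mid y)=\nu$ if the denominator vanishes. Every output of $Q$ is a reference.

\begin{lemma}[Filling loss]\label{lem:kl}
If $\|f_s-P_s\|_1\le\xi\le\gamma^2/(2\Gamma K^2)$, then $\mathcal L_{s-1}(Q)\le\eps/r$.
\end{lemma}

\textbf{Role.}
The encoding dimension grows as $\eta$ shrinks, so the encoding error must not be multiplied by that dimension. Least squares has this property.

\subsection{Step 3: Filling for new references}

We draw $J_0$ fresh hyperedges and apply $Q$ to all their prefixes of size less than $t$. The outputs form the next list.

\begin{lemma}[Fillers produce references]\label{lem:cover}
There is an absolute constant $c_1$ such that the following holds. Let $t<r$, and suppose that $\|f_s-P_s\|_1\le\xi\le\Lambda^{-c_1}$ for all $s\le t$. Fix $p$ with $\kappa(p)\le K$, and let $X\sim P$. With probability at least $1/(4K^{12})$, one of the references $Q(\cdot\mid X_1,\dots,X_j)$, $0\le j<t$, serves $p$ at length $t+1$.
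\end{lemma}

\textbf{Role.}
Neither $M$ nor the success probability depends on the previous list. Hence errors do not accumulate from one round to the next.

\subsection{Overall training scheme}\label{sec:scheme}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We choose the parameters in order. First take $\xi=\Lambda^{-c_2}$, with $c_2$ large enough for Lemmas~\ref{lem:kl} and~\ref{lem:cover}. For an integer $J_0$, let $J=rJ_0$ and $\beta=1/(100r(J+r))$, and take $\eta,\rho$ from Lemma~\ref{lem:fit}. Then $\beta\rho\ge1/\poly(\Lambda J_0)$. So, for $J_0=\lceil\Lambda^{c_3}\rceil$ with a large absolute $c_3$,
\[
\beta^{-1}\exp\big(-J_0/(4K^{12})\big)\le\rho/2 .
\]
Finally, choose the absolute constant $C_0$ so that $\Lambda^{-C_0}\le\rho/2$. All lists are padded to length $J$ by repetition.

The first list consists of $\nu$. If $\kappa(p)\le K$, then $Z(p,\nu)\le16\sum_vp(v)^3/P_1(v)^2\le16K^3\le M^3$, by Eq.~\eqref{eq:dp} below. Hence this list is a $(1,\rho)$-cover.

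Suppose that round $t$ starts with a $(t,\rho)$-cover. Steps 1 and 2 give $\xi$-accurate functions $f_s$ for all $s\le\min\{3t,r\}$. If $t<h$, we run Step 3. By Lemma~\ref{lem:cover}, each $p$ with $\kappa(p)\le K$ is left unserved at length $t+1$ with probability at most $\exp(-J_0/(4K^{12}))$. By Fubini's theorem and Markov's inequality, such $p$ have total mass at most $\rho/2$, with probability at least $1-\beta$. Together with Assumption~\ref{as:info}, this shows that the new list is a $(t+1,\rho)$-cover.

Since $3h\ge r$, the last round gives $f_1,\dots,f_r$. Lemma~\ref{lem:kl} and Eq.~\eqref{eq:chain} give the claimed bounds. At most $1+h(J+r+1)$ events can fail, each with probability at most $\beta$, so the total failure probability is below $0.1$. The quantities $J$, $1/\xi$, $1/\eta$, and $1/\beta$ are all $\poly(\Lambda)$, which gives the sample and time bounds.
\end{proof}

\section{Consequences}\label{sec:cons}

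\subsection{Latent-space hypergraphs}

In a latent-space model, each hyperedge has a context vector and selects its members by a softmax over node embeddings.

\begin{corollary}[Softmax models]\label{cor:soft}
Let $p_\theta(v)\propto a_v\exp(\theta^\top z_v)$, with unknown $a_v>0$ and unknown $z_v\in\R^d$ satisfying $\|z_v\|\le1$. Let $\theta$ follow an unknown prior that gives mass at least $w$ to the ball of radius $b$ around each point of its support. Then Theorem~\ref{thm:main} applies with $K=e^{3rb^2/2}/w$, whatever the dimension $d$.
\end{corollary}
\begin{proof}
Let $\|\theta-\theta'\|\le b$, and put $F(u)=\log\sum_va_v\exp((\theta'+u(\theta-\theta'))^\top z_v)$. Then $0\le F''\le b^2$, since $F''$ is a variance. Applying convexity to $b^2u^2/2-F(u)$ gives
\[
\log\sum_v\frac{p_\theta(v)^4}{p_{\theta'}(v)^3}=F(4)-4F(1)+3F(0)\le6b^2 .
\]
Now use Proposition~\ref{prop:mass}.
\end{proof}

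\subsection{Hyperedges with distinct nodes}

Let $P^\circ$ be $P$ conditioned on all $r$ members being distinct.

\begin{corollary}[Hyperedges as sets]\label{cor:sets}
There is an absolute constant $C_1$ such that the following holds. If $\kappa(p)\le K$ and $\max_vp(v)\le\Lambda^{-C_1}$ for $\mu$-almost every $p$, then $n\log n\cdot\poly(\Lambda)$ hyperedges from $P^\circ$ and polynomial time suffice to find a filler with $\KL(P^\circ\|Q)\le\eps$, with probability at least $0.9$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:sets}.
\end{proof}

By Eq.~\eqref{eq:chain}, every excess filling loss under $P^\circ$ is then at most $\eps$. The bound required of $\max_vp(v)$ does not depend on $n$.

\subsection{Continuous Gaussian mixtures}

A Gaussian sample can be cut into many small independent pieces, which act as the members of a hyperedge.

\begin{theorem}[Generalized Gaussian mixtures]\label{thm:gauss}
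Let $G$ be an unknown probability measure on the ball of radius $L\ge1$ about the origin in $\R^d$. Suppose that $G$ gives mass at least $w$ to the ball of radius $b$ around each point of its support. Given $L,b,w,\eps$, an algorithm with sample size and running time $\poly(d,L,e^{b^2},1/w,1/\eps)$ returns, with probability at least $0.8$, a sampler within total variation distance $\eps$ of $G*\mathcal N(0,I)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

These hypotheses are part of the $k$-locality assumption of \citet{gatmiry2024}. For $b\ge1$ and $\eps\le\min\{1/2,1/b,1/L,1/d,w\}$, their bound is $d^{O((\log^3(1/\eps)+b^6)\log^4(1/\eps))}$. In the same regime, Theorem~\ref{thm:gauss} gives $\poly(e^{b^2}/\eps)$. Thus finitely many components are not needed for polynomial time.

\section{Conclusion}

For conditionally i.i.d.\ hyperedges, bounded R\'enyi information is enough to learn filling and generation in polynomial time from nearly linearly many hyperedges. The prior can be continuous and of any dimension.

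The result has limits. \method\ is a spectral method with large polynomial exponents, and we prove nothing about gradient descent on neural fillers. It does not recover the prior, which need not be identifiable. Assumption~\ref{as:info} is stronger than a bound on Shannon information. In particular, our general bound for a finite mixture is polynomial in the inverse of the smallest weight. Whether Shannon information alone suffices at constant accuracy remains open.

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}

We write $\E_p$ for expectation when the nodes are i.i.d.\ from $p$. Marginalizing takes a conditional expectation of the likelihood ratio. Hence, by Jensen's inequality, for $s\le r$,
\begin{equation}\label{eq:dp}
\|p^{\otimes s}/P_s\|_{L^4(P_s)}\le\kappa(p),\qquad\text{and so}\qquad \sum_{y\in\V^s}\frac{\int p^{\otimes s}(y)^2d\mu}{P_s(y)}\le K^2 .
\end{equation}
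Terms with $P_s(y)=0$ are omitted, since $p^{\otimes s}(y)=0$ there for almost every $p$.

\subsection{Two tools}

The weak norm obeys the triangle inequality and
\begin{equation}\label{eq:weak}
\wk{a}\le\sup_p\|a_p\|,\qquad \wk{a\otimes b}=\wk{b\otimes a}\le\wk{a}\,\sup_p\|b_p\| .
\end{equation}
The second bound is a form of Schur's product inequality. To prove it, expand $b_p$ in an orthonormal basis, with coordinates $b_{p,j}$. Then
\[
\Big\|\int_Sf\,a_p\otimes b_p\,d\mu\Big\|^2=\sum_j\Big\|\int_Sf\,b_{p,j}\,a_p\,d\mu\Big\|^2\le\wk{a}^2\int_Sf^2\|b_p\|^2d\mu .
\]

Next, let $2i\le r$ and $g:\V^i\to\R^m$. Let $Y,Y'$ be two disjoint blocks of $i$ members of one hyperedge, and put
\[
\Sigma=\E\big[g(Y)g(Y')^\top\big]=\int(\E_pg)(\E_pg)^\top d\mu(p).
\]
Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, extended by zeros.

\begin{lemma}[Spectral step]\label{lem:spec}
\emph{(a)} For every $N\ge1$, we have $\lambda_{N+1}\le K^2\,\E\|g(Y)\|^2/N^2$.

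\emph{(b)} Suppose that $\|g\|^2\le\sigma n$ everywhere and $\E[g(Y)g(Y)^\top]\preceq\sigma I$, and let $0<\zeta\le\sigma$. From $O(n\sigma^2\zeta^{-2}\log(2m/\beta))$ hyperedges, one can compute a matrix $W$ with at most $N$ orthonormal rows such that, with probability at least $1-\beta$,
\[
\wk{(I-W^\top W)\E_pg}^2\le\lambda_{N+1}+2\zeta .
\]
\end{lemma}
\begin{proof}
(a) Define $T:L^2(\mu)\to\R^m$ by $Tf=\int f(p)\,\E_pg\,d\mu$, so that $\Sigma=TT^*$. The operator $T$ is the sum, over $y\in\V^i$, of the rank-one maps $f\mapsto g(y)\int f(p)\,p^{\otimes i}(y)\,d\mu$. By Cauchy--Schwarz and Eq.~\eqref{eq:dp}, its nuclear norm is at most
\[
\sum_y\|g(y)\|\Big(\int p^{\otimes i}(y)^2d\mu\Big)^{1/2}\le K\big(\E\|g(Y)\|^2\big)^{1/2}.
\]
The singular value $\sqrt{\lambda_{N+1}}$ is at most this quantity divided by $N$.

(b) Write $g=g(Y)$ and $g'=g(Y')$, and let $\hat\Sigma$ be the sample mean of $U=(gg'^\top+g'g^\top)/2$. We have $\|U\|\le\sigma n$ and $U^2\preceq(\|g'\|^2gg^\top+\|g\|^2g'g'^\top)/2$. Hence $\E U^2\preceq\sigma^2nI$.

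The matrix Bernstein inequality \citep{tropp2012} states that independent, centered, symmetric $m\times m$ matrices $U_j$ with $\|U_j\|\le u_0$ and $\|\sum_j\E U_j^2\|\le v_0$ satisfy $\Pr(\|\sum_jU_j\|\ge u)\le2m\exp(-u^2/(2v_0+2u_0u/3))$. It gives $\|\hat\Sigma-\Sigma\|\le\zeta$ with the stated sample size.

Let the rows of $W$ be eigenvectors for the $\min\{N,m\}$ largest eigenvalues of $\hat\Sigma$, and let $\Pi=W^\top W$. By Weyl's inequality, $(I-\Pi)\Sigma(I-\Pi)\preceq(\lambda_{N+1}+2\zeta)I$. Restricting the integral that defines $\Sigma$ to $S$ only decreases it in the positive semidefinite order.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:enc}}

\begin{proof}
Set
\[
\eta_0=\frac{\eta}{2rM^2},\qquad \zeta=\frac{\eta_0^2}{4},\qquad N'=\Big\lceil\frac{2\Gamma K^2}{\eta_0^2}\Big\rceil,\qquad N=\Big\lceil\frac{2\Gamma K^2N'M^6}{\eta_0^8}\Big\rceil,\qquad B^2=\frac{NM^6}{\eta_0^6}.
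\]
We use Lemma~\ref{lem:spec} once at each length, with failure probability $\beta/t$. Write $e_i=(I-\Pi_i)\ell_p^{\otimes i}$.

\textbf{Length one.}
Let $g(v)$ be the $v$-th standard basis vector of $\R^n$ divided by $\sqrt{q(v)}$. Its coordinates form an orthonormal basis of $H_1$, in which $\ell_p$ has coefficient vector $\E_pg$. By Eq.~\eqref{eq:ref}, Lemma~\ref{lem:spec}(b) applies with $\sigma=\Gamma$. By Eqs.~\eqref{eq:ref} and~\eqref{eq:dp},
\[
\operatorname{tr}\Sigma=\int\sum_v\frac{p(v)^2}{q(v)}\,d\mu\le\Gamma K^2,
\]
so $\lambda_{N'+1}\le\eta_0^2/2$. Keep at most $N'$ rows and set $\phi_1=Wg$. Then $\wk{e_1}\le\eta_0$. Moreover,
\begin{equation}\label{eq:phi1}
\|\phi_1\|^2\le\Gamma n,\qquad \E_{P_1}[\phi_1\phi_1^\top]\preceq\Gamma I,\qquad \E_{P_1}\|\phi_1\|^2\le\Gamma N' .
\end{equation}

\textbf{Length $i\ge2$: construction.}
Put
\[
\psi(y,v)=\phi_{i-1}(y)\otimes\phi_1(v),\qquad g(y,v)=\psi(y,v)\,\one\{\|\phi_{i-1}(y)\|\le B\}.
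\]
The coordinates of $\psi$ are orthonormal in $H_i$. Viewing a vector $a$ as a matrix, we have $|\langle a,g(y,v)\rangle|\le B\|a\phi_1(v)\|$. So, by Eq.~\eqref{eq:phi1}, Lemma~\ref{lem:spec}(b) applies with $\sigma=\Gamma B^2$. By Lemma~\ref{lem:spec}(a),
\[
\lambda_{N+1}\le\frac{K^2B^2\Gamma N'}{N^2}=\frac{K^2\Gamma N'M^6}{\eta_0^6N}\le\frac{\eta_0^2}{2}.
\]
We obtain $W$, with at most $N$ rows, such that $\wk{(I-W^\top W)\E_pg}\le\eta_0$. Set $\phi_i=W\psi$. Its coordinates are orthonormal in $H_i$, and it can be evaluated recursively in polynomial time.

\textbf{Truncation error.}
Let $E=\{y:\|\phi_{i-1}(y)\|>B\}$. By Markov's inequality, $q^{\otimes(i-1)}(E)\le N/B^2$. For $p\in S$, Bessel's inequality, H\"older's inequality, and Eq.~\eqref{eq:l3} give
\begin{align*}
\|\E_p\psi-\E_pg\|&=\|\E_p[\phi_{i-1}\one_E]\|\cdot\|\E_p\phi_1\|\le\|\ell_p^{\otimes(i-1)}\one_E\|_2\,\|\ell_p\|_2\\
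&\le M\,(N/B^2)^{1/6}=\eta_0 .
\end{align*}
Therefore $\wk{(I-W^\top W)\E_p\psi}\le2\eta_0$.

\textbf{Error recursion.}
The projection onto the span of $\psi$ is $\Pi_{i-1}\otimes\Pi_1$, and the coefficient vector of $\ell_p^{\otimes i}$ in this span is $\E_p\psi$. Hence
\[
e_i=e_{i-1}\otimes\ell_p+\big(\Pi_{i-1}\ell_p^{\otimes(i-1)}\big)\otimes e_1+\big\langle(I-W^\top W)\E_p\psi,\ \psi\big\rangle .
\]
By Eqs.~\eqref{eq:l3} and~\eqref{eq:weak}, and since $M\ge2$,
\[
\wk{e_i}\le M^{1/t}\wk{e_{i-1}}+M\eta_0+2\eta_0\le M^{1/t}\wk{e_{i-1}}+2M\eta_0 .
\]
Iterating gives $\wk{e_i}\le2tM^2\eta_0\le\eta$ for all $i\le t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}

\begin{proof}
Take $\eta=\xi/(24J^{3/2}M^2)$, and let $N$ be the resulting dimension bound from Lemma~\ref{lem:enc}. Put
\[
B'=\frac{4J^{3/2}M^3N^{3/2}}{\xi},\qquad \rho=\frac{\xi^2}{64M^3B'} .
\]
Write $s=s_1+s_2+s_3$ with $0\le s_j\le t$, and let $\phi_0=1$. For each entry $q$ of the list, let $\Phi_q=\phi_{s_1}\otimes\phi_{s_2}\otimes\phi_{s_3}$, using the encodings for $q$. It has at most $N^3$ coordinates, which are orthonormal in $L^2(q^{\otimes s})$. Define
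\[
R=\frac1J\sum_qq^{\otimes s},\qquad \chi=\Big(\frac{q^{\otimes s}}{R}\,\Phi_q\Big)_q .
\]
Since $q^{\otimes s}\le JR$, every function $F$ satisfies
\begin{equation}\label{eq:change}
\|Fq^{\otimes s}/R\|_{L^2(R)}\le\sqrt J\,\|F\|_{L^2(q^{\otimes s})}.
\end{equation}
In particular, $\E_R\|\chi\|^2\le J^2N^3$.

\textbf{Approximation.}
Assign each served $p$ to the first entry that serves it, and let $S_q$ be the set assigned to $q$. Put
\[
F_q=\int_{S_q}(p/q)^{\otimes s}d\mu,\qquad \bar P=\sum_qF_q\,q^{\otimes s},\qquad u=\bar P/R .
\]
Then $P_s-\bar P$ is nonnegative and has mass at most $\rho$. By Eq.~\eqref{eq:l3}, $\|F_q\|_{L^2(q^{\otimes s})}\le\mu(S_q)M^3$, so $\|u\|_{L^2(R)}\le\sqrt JM^3$.

Let $c_q$ be the coefficient vector of the projection of $F_q$ onto the span of $\Phi_q$, and let $c^*=(c_q)_q$. Then $\|c^*\|\le M^3$. The projection error of $(p/q)^{\otimes s}$ telescopes into three tensors. Each has one factor of weak norm at most $\eta$ and two factors of norm at most $M$. By Eq.~\eqref{eq:weak}, with test function $\one_{S_q}$, we get $\|F_q-\langle c_q,\Phi_q\rangle\|_{L^2(q^{\otimes s})}\le3M^2\eta$. Summing over $q$ and using Eq.~\eqref{eq:change},
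\[
\|u-\langle c^*,\chi\rangle\|_{L^2(R)}\le3J^{3/2}M^2\eta=\xi/8 .
\]

\textbf{Estimation.}
Let $E=\{\|\chi\|\le B'\}$ and $\bar\chi=\chi\one_E$. By Cauchy--Schwarz and Markov's inequality,
\[
\bar P(E^c)\le\|u\|_{L^2(R)}\sqrt{R(E^c)}\le\sqrt JM^3\cdot JN^{3/2}/B'=\xi/4 .
\]
Consider
\[
\mathcal E(c)=\|u\one_E-\langle c,\bar\chi\rangle\|_{L^2(R)}^2=c^\top\E_R[\bar\chi\bar\chi^\top]\,c-2c^\top\sum_x\bar P(x)\bar\chi(x)+\text{const},
\]
which satisfies $\mathcal E(c^*)\le\xi^2/64$. We estimate the matrix by sampling from the known distribution $R$. We estimate the vector by averaging $\bar\chi$ over the first $s$ members of fresh hyperedges.

On the ball $\|c\|\le M^3$, replacing $\bar P$ by $P_s$ changes the objective by at most $2M^3B'\rho=\xi^2/32$. With $m$ samples, the mean squared errors of the matrix (in Frobenius norm) and the vector are at most $B'^4/m$ and $B'^2/m$. So, for $m=\poly(\Lambda J/(\xi\beta))$ and with probability at least $1-\beta$, the empirical objective is within $\xi^2/16$ of $\mathcal E-\text{const}$ on the whole ball.

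Its minimizer $\hat c$ over the ball then satisfies $\mathcal E(\hat c)\le\xi^2/64+\xi^2/8\le\xi^2/4$. With $f_s=R\,\langle\hat c,\bar\chi\rangle$,
\[
\|f_s-P_s\|_1\le\sqrt{\mathcal E(\hat c)}+\bar P(E^c)+\rho\le\xi .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kl}}

\begin{proof}
Nonzero nonnegative vectors $x,x'$ satisfy $\|x\|_1\big\|x/\|x\|_1-x'/\|x'\|_1\big\|_1\le2\|x-x'\|_1$. When $x'=0$, the same bound holds with any probability vector in place of $x'/\|x'\|_1$. Apply this to $P_s(y,\cdot)$ and $f_s(y,\cdot)_+$, and sum over $y$. This gives
\begin{equation}\label{eq:cond}
\E_{y\sim P_{s-1}}\|\hat a(\cdot\mid y)-P(\cdot\mid y)\|_1\le2\xi .
\end{equation}
Fix $y$. Write $a=P(\cdot\mid y)$, $q=Q(\cdot\mid y)$, and $a'=(1-\gamma)a+\gamma\nu$. Using $\log x\le2(\sqrt x-1)$, Cauchy--Schwarz, and Eq.~\eqref{eq:ref},
\begin{align*}
\KL(a\|q)&\le-\log(1-\gamma)+2\sum_v\frac{a(v)}{\sqrt{q(v)}}\Big(\sqrt{a'(v)}-\sqrt{q(v)}\Big)\\
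&\le2\gamma+2\Big(\Gamma\sum_v\frac{a(v)^2}{P_1(v)}\Big)^{1/2}\|a-\hat a(\cdot\mid y)\|_1^{1/2}.
\end{align*}
Since $a$ is the posterior mean of $p$, Jensen's inequality and Eq.~\eqref{eq:dp} give $\E_y\sum_va(v)^2/P_1(v)\le K^2$. Averaging over $y$ and using Eq.~\eqref{eq:cond},
\[
\mathcal L_{s-1}(Q)\le2\gamma+2K\sqrt{2\Gamma\xi}\le4\gamma=\eps/r .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
\textbf{The exact filler.}
For $y\in\V^t$ with $P_t(y)>0$, let $a_j=P(\cdot\mid y_1,\dots,y_j)$ and $Z_j=Z(p,a_j)\in[1,\infty]$. Put $\mathcal Z=\prod_{j<t}Z_j$ and $\ell=p^{\otimes t}/P_t$. Since $\kappa(p)<\infty$, all $Z_j$ are finite when $p^{\otimes t}(y)>0$. For such $y$,
\[
\frac{P_t(y)\,\ell(y)^3}{\mathcal Z(y)}=\prod_{j<t}\frac{p(y_{j+1})^3}{a_j(y_{j+1})^2\,Z_j}.
\]
Each factor is a conditional probability distribution of $y_{j+1}$, so these products sum to one. By H\"older's inequality and Eq.~\eqref{eq:dp},
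\[
1=\E_{P_t}[\ell^3/\mathcal Z]\le K^3\big(\E_{P_t}\mathcal Z^{-4}\big)^{1/4}.
\]
As $\mathcal Z^{-4}\le1$, the event $\mathcal Z^{-4}\ge1/(2K^{12})$ has probability at least $1/(2K^{12})$. On this event $\mathcal Z\le2K^3$, so
\begin{equation}\label{eq:goodj}
Z(p,a_j)^t\le2K^3\quad\text{for some }j<t .
\end{equation}

\textbf{The learned filler.}
Let $\xi'=8rK^{12}\xi$. By Eq.~\eqref{eq:cond} and Markov's inequality, with probability at least $1-1/(4K^{12})$, all $t$ prefixes satisfy $\|\hat a(\cdot\mid y_1,\dots,y_j)-a_j\|_1\le\xi'$. Both events hold with probability at least $1/(4K^{12})$.

On their intersection, fix $j$ as in Eq.~\eqref{eq:goodj}. Let $a$, $\hat a$, and $q$ be the exact, fitted, and smoothed outputs on that prefix. Let $D=\{v:\hat a(v)<(1-\gamma)a(v)\}$, so that $a(D)\le\xi'/\gamma$. H\"older's inequality gives
\[
p(D)\le Z(p,a)^{1/3}a(D)^{2/3}\le2K(\xi'/\gamma)^{2/3}.
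\]
By Eq.~\eqref{eq:ref}, H\"older's inequality again, and Eq.~\eqref{eq:dp},
\[
\sum_{v\in D}\frac{p(v)^3}{q(v)^2}\le\Gamma^2\sum_{v\in D}p(v)\Big(\frac{p(v)}{P_1(v)}\Big)^2\le\Gamma^2p(D)^{1/3}K^{8/3}\le\gamma ,
\]
provided that $c_1$ is large enough.

Outside $D$, we have $q\ge(1-\gamma)^2a$. Since $\gamma\le1/(8r)\le1/16$ and $Z(p,a)\ge1$,
\[
Z(p,q)\le(1-\gamma)^{-4}Z(p,a)+\gamma\le(1+8\gamma)Z(p,a)\le(1+1/r)Z(p,a).
\]
Finally, $t+1\le\min\{r,2t\}$ gives $Z(p,q)^{t+1}\le e\,(2K^3)^2\le M^3$.
\end{proof}

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $d=8r$, and identify $\V$ with pairs $(j,\pm)$ of an index $j\le d$ and a sign. Draw $K$ independent uniform sign vectors $\sigma_1,\dots,\sigma_K\in\{\pm\}^d$. Let $p_k$ be uniform on $\{(j,\sigma_k(j)):j\le d\}$, and give each class $k$ weight $1/K$. Then $p_k^{\otimes r}\le KP$, so $\kappa\le K$. Consider guessing the sign of the last member of a test hyperedge from its index and the other members.

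Fix the sign vectors, and let $\mathsf H_s=H(X_{s+1}\mid X_1,\dots,X_s)$. By exchangeability, $\mathsf H_s$ is nonincreasing. Also, $\sum_{s<r}(\mathsf H_s-\log d)$ is the mutual information between the class and the hyperedge, which is at most $\log K$. The last index is uniform and independent of the other members. So the conditional entropy of the last sign is $\mathsf H_{r-1}-\log d\le(\log K)/r<0.09$. Since $1-x\le-\log x$, sampling the sign from its true conditional law errs with probability below $0.09$.

If $\mathcal L_{r-1}(Q)\le1/20$, sampling from the conditional law under $Q$ adds at most $\sqrt{1/40}<0.16$ to this error, by the chain rule and Pinsker's inequality. An algorithm with the claimed guarantee would therefore err with probability below $0.1+0.09+0.16=0.35$.

Now average over the sign vectors. With probability at least $(7/8)^2$, the test class is absent from the training data and the last index is absent from the query. The last sign is then uniform given everything observed. So every algorithm errs with probability at least $49/128>0.38$, a contradiction.
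\end{proof}

\subsection{Proof of Corollary~\ref{cor:sets}}\label{app:sets}

\begin{proof}
Let $\delta=r^2\Lambda^{-C_1}$. Given $p$ and any one member, the hyperedge has a repeated node with probability at most $\delta$. Hence $P^\circ\le P/(1-\delta)$ and $\|P^\circ-P\|_1\le2\delta$. We run \method\ on samples from $P^\circ$ with accuracy $\eps'=(\eps/8)^2$, and check each use of the data.

\begin{itemize}[leftmargin=*]
\item \textbf{Initialization.} We have $P_1^\circ\ge(1-\delta)P_1$, so the Chernoff argument still applies.
\item \textbf{Step 1.} For each map $g$ that we use and each unit vector $a$, we have $|\langle a,g(y)\rangle|\le F(y_i)$ for some $F$ with $\E_{P_1}F^2\le\sigma$. At length one, take $F=|\langle a,g\rangle|$. At greater lengths, take $F=B\|a\phi_1\|$. Hyperedges with a repeated node therefore contribute at most
\[
\E\big[F(Y_i)F(Y_i')\one_{\mathrm{repeat}}\big]\le\E\big[F(Y_i)^2\one_{\mathrm{repeat}}\big]\le\delta\sigma
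\]
in absolute value to $a^\top\Sigma a$. Since $\|\Sigma\|\le\sigma$, conditioning changes $\Sigma$ by at most $4\delta\sigma$ in operator norm. It increases the variance bound in Lemma~\ref{lem:spec}(b) by a factor of at most two.
\item \textbf{Step 2.} The mean of $\bar\chi$ changes by at most $2\delta B'$.
\item \textbf{Step 3.} The success probability in Lemma~\ref{lem:cover} changes by at most $\delta$.
\end{itemize}

All of $\sigma$, $B'$, and the inverse tolerances are $\poly(\Lambda)$, independently of $n$. For a large absolute $C_1$, these changes are absorbed by constant-factor adjustments of the sample sizes. We obtain $\KL(P\|Q)\le\eps'$.

The negative part of $\log(P/Q)$ has $P$-expectation at most $\sum_x(Q-P)_+(x)\le\sqrt{\eps'}$, by Pinsker's inequality. Hence
\[
\KL(P^\circ\|Q)\le-\log(1-\delta)+\frac{\E_P\log_+(P/Q)}{1-\delta}\le2\delta+2\big(\eps'+\sqrt{\eps'}\big)\le\eps .\qedhere
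\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
Let $\tau=1/\lceil CL/\eps\rceil$ for a large absolute constant $C$. Partition $\R$ into bins: the intervals of length $\tau$ that tile $[-1/\tau,1/\tau]$, and the two remaining half-lines. Let $\V=\{1,\dots,d\}\times\{\text{bins}\}$. Take $r\ge d\max\{6b^2,L^2,\tau^{-2}\}$, to be fixed below, and put $\Delta=(1-\tau)d/r$.

For $\theta\in\R^d$, let $p_\theta$ be the law of $(i,\mathrm{bin}(x))$, where $i$ is uniform and $x\sim\mathcal N(\sqrt\Delta\,\theta_i,1)$. Let $P$ be the hyperedge law obtained from $\theta\sim G$.

\textbf{Information.}
Let $\|\theta-\theta'\|\le b$. Binning cannot increase R\'enyi divergence, and $e^x\le1+2x$ on $[0,1]$. Therefore
\[
\sum_v\frac{p_\theta(v)^4}{p_{\theta'}(v)^3}\le\frac1d\sum_{i=1}^de^{6\Delta(\theta_i-\theta_i')^2}\le1+\frac{12b^2}{r}.
\]
By Proposition~\ref{prop:mass}, $\kappa\le K:=e^{3b^2}/w$, which does not depend on $r$.

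\textbf{From Gaussian samples to hyperedges.}
Given a sample $z\sim\mathcal N(\theta,I)$, add an independent Brownian bridge to the path $u\mapsto uz$. The result is a Brownian motion with drift $\theta$ on $[0,1]$. Repeat the following $r$ times: choose a uniform coordinate $i$, read its next unused increment of duration $\Delta$, divide it by $\sqrt\Delta$, and record $i$ and the bin.

If the path continued forever, the records would be exactly i.i.d.\ from $p_\theta$. Coordinate $i$ is read $T_i\sim\mathrm{Bin}(r,1/d)$ times. An \emph{overflow}, meaning $T_i\Delta>1$ for some $i$, has probability at most $\beta_0=d\exp(-\tau^2r/(3d))$ by a Chernoff bound.

Theorem~\ref{thm:main}, with KL accuracy $\eps^2/8$, needs a number of hyperedges polynomial in $r$. We can therefore choose $r=\poly(dKL/\eps)$ so that $\beta_0\le\eps/4$ and, with probability at least $0.9$, none of these hyperedges overflows. With probability at least $0.8$, we obtain $Q$ within total variation distance $\eps/4$ of $P$.

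\textbf{From hyperedges to Gaussian samples.}
Given a hyperedge, output $0$ if it overflows. Otherwise, replace each bin by an independent standard Gaussian conditioned on that bin. For each coordinate $i$, output $\sqrt\Delta$ times the sum of its $T_i$ values, plus independent $\mathcal N(0,1-T_i\Delta)$ noise. We show that this map sends $p_\theta^{\otimes r}$ close to $\mathcal N(\theta,I)$.

First consider one value with mean $a=\sqrt\Delta\,\theta_i$, where $|a|\le1$. Let $x\sim\mathcal N(0,1)$ and $\omega(x)=e^{ax/2-a^2/4}$. Let $\bar x$ be the endpoint of the bin of $x$ that is nearest to $0$. Then $|x-\bar x|\le\tau(1+x^2)$ and $|\omega(x)-\omega(\bar x)|\le|a|e^{|x|/2}|x-\bar x|$. The squared Hellinger distance between the true value and the resampled value is
\[
\E\Big(\omega-\sqrt{\E[\omega^2\mid\mathrm{bin}]}\Big)^2\le2\,\E\operatorname{Var}(\omega\mid\mathrm{bin})\le2\,\E\big(\omega(x)-\omega(\bar x)\big)^2=O(a^2\tau^2).
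\]
Average over $i$ and use subadditivity over the $r$ members. Replacing all resampled values by the true ones then costs $O(\tau L)$ in total variation.

With the true values, and given coordinate choices that do not overflow, the output is Gaussian with covariance $I$ and mean $(T_i\Delta\,\theta_i)_i$. Since $\E(1-T_i\Delta)^2\le\tau^2+d/r\le2\tau^2$, its expected total variation distance from $\mathcal N(\theta,I)$ is $O(\tau L)$.

Thus the map sends $P$ to within $O(\tau L)+\beta_0\le\eps/2$ of $G*\mathcal N(0,I)$ when $C$ is large. Applying it to samples from $Q$ gives the required sampler.
\end{proof}

\end{document}
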